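\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\curC}{\mathcal C}
\newcommand{\curD}{\mathcal D}
\newcommand{\curL}{\mathcal L}
\newcommand{\curM}{\mathcal M}
\newcommand{\curN}{\mathcal N}
\newcommand{\curU}{\mathcal U}
\newcommand{\Tk}{\operatorname{Tk}}
\newcommand{\code}{\operatorname{code}}
\newcommand{\east}{\operatorname{east}}
\newcommand{\west}{\operatorname{west}}
\newcommand{\north}{\operatorname{north}}
\newcommand{\south}{\operatorname{south}}
\newcommand{\pcode}{\mathbf{P}_{\mathbf{Code}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

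\title{Convex Neural Codes That Lie Below No Oriented Matroid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A combinatorial neural code records which sets of neurons fire together, and it is convex if it is the intersection pattern of open convex sets. Kunin, Lienkaemper, and Rosen conjectured that every convex code lies below a representable oriented matroid in the poset $\pcode$ of neural codes. They proposed to study a code by climbing from it to an oriented matroid, and Jeffs and Trang described the individual steps of such a climb. We show that the climb may never arrive: there is a code that is convex in $\R^4$ and lies below no finite oriented matroid, representable or not, of any rank. We then show that it is undecidable whether a code lies below an oriented matroid, even for codes known to be convex in $\R^4$. Consequently, when a code does lie below an oriented matroid, neither the size of the smallest such matroid nor the length of the shortest climb has a computable bound. The main tool is a rigidity theorem, which forces chosen neurons to be realized locally by single pseudo-half-spaces in every oriented matroid above the code.
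\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{place cell} is a hippocampal neuron that fires when an animal is in a particular region, called its \emph{place field} \cite{od71}. Place fields are roughly convex, and Curto, Itskov, Veliz-Cuba, and Youngs \cite{civy13} asked what this implies about the sets of neurons that fire together. The following definition makes the question precise.

\begin{definition}[Codes of covers]
A \textbf{(neural) code} $\curC$ is a collection of subsets, called \textbf{codewords}, of a finite set of \textbf{neurons}. We always require $\varnothing\in\curC$. For a finite family $\curU=(U_i)$ of subsets of a set $X$, let
\[
\code(\curU,X)=\bigl\{\{i\mid x\in U_i\}\ \big|\ x\in X\bigr\}.
\]
A code is \textbf{convex in $\R^d$} if it equals $\code(\curU,\R^d)$ for open convex sets $U_i$. It is \textbf{polytope convex in $\R^d$} if the $U_i$ can be chosen to be interiors of polytopes.
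\end{definition}

Jeffs \cite{morphisms20} arranged all codes into a poset $\pcode$ in which the convex codes form a down-set. Kunin, Lienkaemper, and Rosen \cite{klr20} placed oriented matroids in this poset and proved that a code is polytope convex exactly when it lies below a representable one. They also showed that several known obstructions to convexity already prevent a code from lying below any oriented matroid. This suggested that oriented matroids capture the combinatorial part of convexity, and that the only remaining difficulty is representability.

\begin{conjecture}[\cite{klr20}, as stated in \cite{jt25}]\label{conj}
A code is convex if and only if it lies below a representable oriented matroid in $\pcode$.
\end{conjecture}

Bukh and Jeffs \cite{bj23} proved the conjecture for codes that are convex in the plane. In their final section, Kunin, Lienkaemper, and Rosen ask how to recognize the codes that lie below arbitrary oriented matroids, and they suggest climbing $\pcode$ one covering relation at a time. They also define $M(n)$, the least number such that every code on $n$ neurons that lies below an oriented matroid lies below one with at most $M(n)$ elements. With this program in view, Jeffs and Trang \cite{jt25} determined all codes that cover a given code. Geraci, Kunin, and Seceleanu \cite{gks26} have since studied covering relations further. As for complexity, convexity is $\exists\R$-hard \cite{klr20}, and the topological property of having a good cover realization is undecidable \cite{cfs19}.

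We show that Conjecture~\ref{conj} fails even if the word ``representable'' is removed from its forward implication, and that the recognition problem has no algorithmic solution. Throughout, oriented matroids have finite ground sets.

\begin{theorem}\label{thm:example}
There is a code on at most $215$ neurons that is convex in $\R^4$ and lies below no oriented matroid.
\end{theorem}

\begin{theorem}\label{thm:main}
There is an algorithm that turns each instance $I$ of Post's correspondence problem into a code $\curC$ that is convex in $\R^4$ and has the following properties.
\begin{itemize}
\item[(i)] If $I$ has a solution, then $\curC$ is polytope convex in $\R^4$ and lies below a representable oriented matroid of rank $5$.
\item[(ii)] If $I$ has no solution, then $\curC$ lies below no oriented matroid.
\end{itemize}
\end{theorem}

It follows that $M(n)$ has no computable upper bound, and that the codes below oriented matroids have no effective description by forbidden minors (Corollary~\ref{cor:main}). We do not know whether either theorem holds with $\R^3$ in place of $\R^4$.

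Our codes come from a polygon with infinitely many sides and a linear map that shifts the sides by one. An oriented matroid above the code would supply a finite set of sides that is in bijection with a proper subset of itself. The difficulty is that this oriented matroid has no coordinates and may have any rank. We cannot reduce the rank by passing to the span of a few points, since even three points need not lie on a pseudoplane \cite{gp81}. We use a rigidity theorem instead, which we prove by minimizing the length of a closed walk in the tope graph.

Several ingredients have precedents. Pencils of half-planes constrain realizations in an example of Cruz, Giusti, Itskov, and Kronholm \cite{cgik19}, and Lemma~\ref{lem:caps} is a version of their monotonicity argument. Our blocks are closely related to Jeffs's sunflowers \cite{sunflowers19}. Encoding linear maps by chains of projections goes back to von Staudt, and K\"uhne and Yashfe \cite{ky22} use such encodings to prove undecidability for subspace representations of matroids. Monniaux \cite{mon26} uses a parabola to turn an infinite computation into an obstruction to polyhedral program invariants.

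The paper is organized as follows. Section~\ref{sec:poset} gives background, and Section~\ref{sec:tools} states our two tools. We prove Theorem~\ref{thm:example} in Section~\ref{sec:example} and Theorem~\ref{thm:main} in Section~\ref{sec:undecidable}. The supporting results are proved in Appendices~\ref{app:rigidity}, \ref{app:words}, and~\ref{app:tiles}.

\section{The Poset of Neural Codes and Oriented Matroids}\label{sec:poset}

We follow the conventions of \cite{jt25} for codes. We write $\Delta(\curC)$ for the simplicial complex of all subsets of codewords. When $\curC$ is the code of a family $\curU$, this complex is the \emph{nerve} of $\curU$.

\begin{definition}[Trunks and the poset $\pcode$]
A \textbf{trunk} of $\curC$ is a set $\Tk_\curC(\sigma)=\{c\in\curC\mid\sigma\subseteq c\}$. It is \textbf{proper} if it is neither empty nor $\curC$. A map of codes is a \textbf{morphism} if preimages of proper trunks are proper trunks. We write $\curD\le\curC$ if there is a surjective morphism $\curC\to\curD$. The resulting poset of isomorphism classes is $\pcode$.
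\end{definition}

For sign vectors $X,Y\in\{+,0,-\}^E$, the composition $X\circ Y$ agrees with $X$ where $X$ is nonzero and with $Y$ elsewhere. We write $X\le Y$ if $X\circ Y=Y$, and we write $z(X)$ for the zero set of $X$.

\begin{definition}[Oriented matroids]
An \textbf{oriented matroid} $\curM$ on a finite set $E$ is given by a set $\curL\subseteq\{+,0,-\}^E$ of \textbf{covectors} that contains $0$, is closed under negation and composition, and satisfies \textbf{elimination}: if $X,Y\in\curL$ have opposite nonzero signs at $e$, then some covector vanishes at $e$ and agrees with $X\circ Y$ at every element where $X$ and $Y$ do not have opposite nonzero signs. Its code is
\[
\mathsf L^+\curM=\bigl\{\{e\mid X_e=+\}\ \big|\ X\in\curL\bigr\},
\]
and $\curC$ \textbf{lies below} $\curM$ if $\curC\le\mathsf L^+\curM$. We call $\curM$ \textbf{representable} if $\curL$ is the set of sign vectors of a list of real linear forms.
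\end{definition}

Unless stated otherwise, $\curM$ is simple, that is, it has no loops and no parallel elements. We use the following standard facts \cite[Chapters 3, 4, and 8]{blswz}.
\begin{itemize}
\item[(O1)] The flats of $\curM$ are the sets $z(X)$, and we call the rank of $z(X)$ the \emph{codimension} of $X$. Restricting covectors to $Z\subseteq E$ gives an oriented matroid $\curM|Z$. If $Z=z(X)$, this identifies the covectors $Y\ge X$ with those of $\curM|Z$. The covectors that vanish at $e$ form the contraction $\curM/e$, which need not be simple.
\item[(O2)] Covectors of codimension $0$ are \emph{topes}, and those of codimension $1$ are \emph{walls}. Each wall lies below exactly two topes. A \emph{gallery} is a walk from tope to tope through walls. Any two topes $T,T'$ are joined by a gallery, and a shortest one crosses each element separating $T$ from $T'$ once and crosses no other element. We write $\ell(T,T')$ for its length.
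\item[(O3)] Oriented matroids of rank $2$ are representable. In particular, the topes and walls above a covector $X$ of codimension $2$ form a closed gallery, the \emph{polygon} of $X$, which crosses each element of $z(X)$ twice.
\end{itemize}

We also use signed elements $e\in\pm E$, with $X_{-e}=-X_e$.

\begin{definition}[Convex sets in an oriented matroid]
The \textbf{half-space} of $e\in\pm E$ is $e^+=\{X\in\curL\mid X_e=+\}$. A \textbf{convex set} is a set $U(S)=\bigcap_{e\in S}e^+$ with $S\subseteq\pm E$, where $U(\varnothing)=\curL$. The \textbf{closure} of a convex set $U$ is $\overline U=\{X\in\curL\mid X\le Y\text{ for some }Y\in U\}$.
\end{definition}

We will use some immediate consequences without comment. A convex set is closed upward, and it contains all shortest galleries between its topes. It misses the closure of any convex set disjoint from it. If $U=U(S)$ is nonempty, then $\overline U$ consists of the covectors that are nonnegative on $S$. Hence $\overline U$ is closed under composition, and $X\circ Y\in U$ whenever $X\in\overline U$ and $Y\in U$.

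The next proposition is essentially contained in \cite{klr20}.

\begin{proposition}\label{prop:realize}
Let $\curC\neq\{\varnothing\}$ be a code in which every neuron occurs in some codeword.
\begin{itemize}
\item[(i)] If $\curC$ lies below an oriented matroid, then $\curC=\code(\curU,\curL)$ for a family $\curU$ of convex sets in a simple oriented matroid.
\item[(ii)] If $\curC$ is polytope convex in $\R^d$, then it lies below a representable oriented matroid of rank $d+1$.
\end{itemize}
\end{proposition}
\begin{proof}
For (i), take a surjective morphism $\mathsf L^+\curM\to\curC$. The preimage of $\Tk_\curC(\{i\})$ is the trunk of some $S_i\subseteq E$, and the sets $U(S_i)$ have code $\curC$. Deleting loops and keeping one element of each parallel class leaves the nonempty half-spaces unchanged.

For (ii), place the polytopes in $\R^d\times\{1\}$. The open cones over them also have code $\curC$. Let $\curM$ be represented by all the linear forms that define these cones. The forms of each cone give a proper trunk of $\mathsf L^+\curM$, and these trunks determine a morphism onto $\curC$ \cite[Section 2]{jt25}.
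\end{proof}

\begin{remark}
The order used in \cite{morphisms20,klr20} also allows a code to be replaced by one of its trunks. This only replaces $\curL$ in (i) by a convex subset, which we can intersect with every $U_i$. Our theorems therefore hold for that order too.
\end{remark}

A \emph{relation} is an inclusion between two Boolean combinations of the sets $U_i$. It is a condition on individual codewords. Thus, if all codewords of $\curC$ satisfy a relation, then so does every family whose code is contained in $\curC$. The following lemma lets us define convex codes by listing relations.

\begin{lemma}\label{lem:caps}
Let $\curU$ be a finite family of open convex cones in $\R^d$, $d\ge2$, none of which contains the origin. Suppose that $\curC$ contains $\code(\curU,\R^d)$ and is contained in the nerve of $\curU$. Then $\curC$ is convex in $\R^d$. If the cones are polyhedral, then $\curC$ is polytope convex in $\R^d$.
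\end{lemma}
\begin{proof}
Choose distinct unit vectors $v_c\in\bigcap_{i\in c}U_i$, one for each nonempty $c\in\curC$. Add further unit vectors so that the convex hull $\Pi$ has the origin in its interior. Each $v_c$ is a vertex of $\Pi$. Choose closed half-spaces $\Theta_c$ such that the caps $\Pi\cap\Theta_c$ are pairwise disjoint neighborhoods of the vertices $v_c$ in $\Pi$, with $\Pi\cap\Theta_c\subseteq\bigcap_{i\in c}U_i$. Put
\[
U_i'=(U_i\cap\operatorname{int}\Pi)\setminus\bigcup_{c\not\ni i}\Theta_c .
\]
These sets are open and convex, and they are interiors of polytopes if the cones are polyhedral. Points of $\Theta_c\cap\operatorname{int}\Pi$ have codeword $c$. The other points of $\operatorname{int}\Pi$ keep their codewords, and all remaining points have codeword $\varnothing$.
\end{proof}

\section{Framed Codes and Their Words}\label{sec:tools}

Our first tool says that a sufficiently rich family of half-spaces is rigid in every oriented matroid.

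\begin{definition}[Framed codes]\label{def:framed}
A \textbf{frame} in $\R^d$ is a finite list $F$ of nonzero linear forms that spans $(\R^d)^*$. Let $F^\pm$ be the list of all forms $\pm f$ with $f\in F$ and all forms $\pm f\pm f'$ with $f,f'\in F$ linearly independent. A code $\curC$ is \textbf{framed by $F$} if the entries of $F^\pm$ are among its neurons and the following hold.
\begin{itemize}
\item[(F1)] Deleting all other neurons gives the code of the half-spaces $\{g>0\}\subseteq\R^d$, $g\in F^\pm$.
\item[(F2)] For each other neuron $i$, there is $\sigma\subseteq F^\pm$ with $\varnothing\ne\Tk_\curC(\sigma)\subseteq\Tk_\curC(\{i\})$.
\end{itemize}
\end{definition}

\begin{theorem}[Rigidity]\label{thm:rigidity}
Let $\curC$ be framed by a frame $F$ in $\R^d$, where $d\ge3$, and suppose that $\curC$ lies below an oriented matroid. Then there are a simple oriented matroid $\curN$ of rank $d$, convex sets $U_i$ in $\curN$ indexed by the neurons, and signed elements $e_f$ for $f\in F$, such that:
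\begin{itemize}
\item[(i)] the code of the sets $U_i$ is contained in $\curC$, and their nerve is $\Delta(\curC)$;
\item[(ii)] $U_f=e_f^+$ and $U_{-f}=(-e_f)^+$ for every $f\in F$;
\item[(iii)] for every covector $X$ there is $x\in\R^d$ with $X_{e_f}=\operatorname{sign}f(x)$ for all $f\in F$, and linearly independent forms give independent elements.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rigidity}.
\end{proof}

The oriented matroid $\curN$ may still be non-representable and may have many further elements. Our second tool extracts combinatorial information from them. For the rest of this section, let $d=4$, let $\curN$ be as in Theorem~\ref{thm:rigidity}, and write $f$ for $e_f$. Let $P\cong\R^3$ be the space of real polynomials $p(s)=p_0+p_1s+p_2s^2$.

\begin{definition}[Charts and blocks]
A \textbf{chart} is a surjective linear map $\alpha:\R^4\to P$ whose three coefficient forms $\alpha_0,\alpha_1,\alpha_2$ belong to $F$. Two charts are \textbf{adjacent along} $h\in F$ if they agree and are injective on the hyperplane $\{h=0\}$. Put $Q[\alpha]=U_{\alpha_0}\cap U_{\alpha_1}\cap U_{\alpha_2}$.

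A \textbf{block} in $\alpha$ consists of a set $A$ and finitely many sets $A_\gamma$, all containing $Q[\alpha]$, such that $A_\gamma\subseteq A\subseteq U_{\alpha_2}$ and the differences $A\setminus A_\gamma$ are pairwise disjoint.
\end{definition}

\begin{definition}[Doors]
A signed element $e$ is a \textbf{door} of a set $D$ of covectors if there is a wall $Y\in D$ with $Y_e=0$ such that the tope above $Y$ that is positive at $e$ does not belong to $D$. The doors of a block are the doors of its differences $A\setminus A_\gamma$. For a chart $\alpha$, let
\[
J[\alpha]=\{X\mid X_{\alpha_2}=0,\ X_{\alpha_1}=+\},
\]
and write $e\preceq_\alpha e'$ if $J[\alpha]\cap e^+\subseteq J[\alpha]\cap e'^+$.
\end{definition}

One can picture $A$ as a polygon and $A_\gamma$ as the result of cutting off some of its corners. The doors are the cutting lines, and $\preceq_\alpha$ sorts them by slope.

\begin{proposition}\label{prop:words}
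Let $(A;A_\gamma)$ be a block of convex sets of $\curN$ in a chart $\alpha$.
\begin{itemize}
\item[(i)] Every nonempty difference $A\setminus A_\gamma$ has a door. The set of doors of any union of these differences is the disjoint union of their sets of doors.
\item[(ii)] The relation $\preceq_\alpha$ totally orders the doors of the block. Labeling each door of $A\setminus A_\gamma$ by $\gamma$ thus gives a finite word, the \textbf{word} of the block.
\item[(iii)] Let $\beta$ be adjacent to $\alpha$ along $h$, and let $(A';A'_\gamma)$ be a block of convex sets in $\beta$ with the same labels. If corresponding sets of the two blocks have the same intersection with $\{X\mid X_h=0\}$, then the blocks have the same word.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:words}.
\end{proof}

\section{Codes Below No Oriented Matroid}\label{sec:example}

In this section, we attach a convex code to every set of Wang tiles. Theorem~\ref{thm:example} is the case in which there are no tiles, and a reader who wants only that theorem may ignore them.

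\begin{definition}[Tiles and boxes]\label{def:tiles}
A \textbf{tile} $\gamma$ is a unit square with edge colors $\west\gamma$, $\east\gamma$, $\south\gamma$, and $\north\gamma$. One color is called \textbf{blank}. A tile is a \textbf{corner} if its west and south edges are blank. A \textbf{box} for a finite tile set $\Gamma$ is a nonempty rectangular array of translated tiles from $\Gamma$ in which touching edges have equal colors and the blank edges are exactly those on the boundary. We call $\Gamma$ \textbf{normal} if the following hold.
\begin{itemize}
\item[(N1)] If $\east\gamma=\west\gamma'$ is not blank, then $\gamma$ and $\gamma'$ agree on which of their north and south edges are blank. If $\north\gamma=\south\gamma'$ is not blank, then they agree on which of their east and west edges are blank.
\item[(N2)] If $\Gamma$ has a box of some width, then it has a box of every larger width.
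\end{itemize}
\end{definition}

We start with some cones in $P$. For integers $m,n\ge1$, let
\begin{align*}
B&=\{p\mid p_2>0,\text{ and }p(j)+p(j+1)>0\text{ for all integers }j\ge0\},\\
B_m&=\{p\in B\mid p(m+1)>p(m)\},\\
D_n&=\{p\mid p(n)\le0,\ \ p(n-1)+p(n)>0,\ \ p(n)+p(n+1)>0\}.
\end{align*}
The set $B$ is a cone over a polygon with infinitely many sides, and $D_n$ is a cap at its $n$th corner. For a set $I$ of positive integers, write $D_I=\bigcup_{n\in I}D_n$.

\begin{lemma}\label{lem:cones}
These sets have the following properties.
\begin{itemize}
\item[(i)] We have $D_n=\{p\in B\mid p(n)\le0\}$, and the $D_n$ are pairwise disjoint. For an integer $k\ge0$, the polynomial $p(s+k)$ lies in $D_n$ if and only if $p\in D_{n+k}$.
\item[(ii)] The cones $B_m$ are polyhedral and increase to $B$. The cone $B_m$ contains $D_n$ if $n\le m$, and misses $D_n$ if $n>m$.
\item[(iii)] For every $I$, the sets $B\setminus D_I$ and $B_m\setminus D_I$ are open convex cones containing all polynomials with positive coefficients. The second one is polyhedral.
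\end{itemize}
\end{lemma}
\begin{proof}
If $p\in D_n$, then $p(n\pm1)>0\ge p(n)$, so $p_2>0$. The differences $p(j+1)-p(j)$ are therefore increasing in $j$. They are negative for $j<n$ and positive for $j\ge n$. Hence $p(j)>0$ for every integer $j\ne n$. This gives the first sentence of (i) and the last sentence of (ii). The statement about $p(s+k)$ is clear from the definition of $D_n$.

Whenever $p_2>0$, the same differences increase to infinity, so the $B_m$ increase to $B$. In the definition of $B_m$, the inequalities with $j>m$ follow from the others. Finally, removing $D_I$ amounts to imposing $p(n)>0$ for $n\in I$, and in $B_m$ only the indices $n\le m$ matter. The resulting sets are open because, near a polynomial with $p_2>0$, all but finitely many of the inequalities hold automatically. Polynomials with positive coefficients satisfy all the inequalities.
\end{proof}

Now fix a normal tile set $\Gamma$ and an integer $L\ge1$. Write points of $\R^4$ as $(p,t)\in P\times\R$. For $k\in\{0,1,L\}$, define linear maps $\R^4\to P$ by
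\[
\pi(p,t)=p(s),\qquad \mu_k(p,t)=p(s)+t(2s+k),\qquad \rho_k(p,t)=p(-s-k).
\]
Let the frame $F$ consist of the coefficient forms of these maps, the form $t$, and the forms $h_k=t+p_1-kp_2$. From now on, ``chart'' refers to one of these maps. The charts $\pi$ and $\mu_k$ are adjacent along $t$. Since
\[
p(-s-k)-p(s)=(kp_2-p_1)(2s+k),
\]
the charts $\mu_k$ and $\rho_k$ are adjacent along $h_k$. These adjacencies connect all the charts. Moreover, if $q=\rho_0(p,t)$, then $\rho_k(p,t)=q(s+k)$. Therefore
\begin{equation}\label{eq:shift}
\rho_k^{-1}(D_n)=\rho_0^{-1}(D_{n+k}).
\end{equation}

The neurons of our code are the entries of $F^\pm$, together with a neuron $V[\alpha]$ for every chart $\alpha$ and every symbol $V$ among $H,H_1,H_2,A$, and $A_\gamma$ ($\gamma\in\Gamma$). In any family indexed by these neurons, we write $U_g$ for the set of the neuron $g\in F^\pm$ and simply $V[\alpha]$ for the set of the neuron $V[\alpha]$. We abbreviate
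\[
G_i[\alpha]=H[\alpha]\setminus H_i[\alpha],\qquad K_\gamma[\alpha]=A[\alpha]\setminus A_\gamma[\alpha].
\]

\begin{definition}[The code $\curC_{\Gamma,L}$]\label{def:code}
Let $\curU_\infty$ be the family of cones in $\R^4$ given by $U_g=\{g>0\}$ and $V[\alpha]=\alpha^{-1}(V)$, where
\[
H=A=A_\gamma=B,\qquad H_1=B\setminus D_1,\qquad H_2=B\setminus D_{\{2,3,\dots\}}.
\]
The code $\curC_{\Gamma,L}$ consists of all faces of the nerve of $\curU_\infty$ that satisfy the relations in Table~\ref{tab:relations}.
\end{definition}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|p{4.3cm}|p{9cm}|}
\hline
 & \textbf{Range} & \textbf{Relation}\\
\hline
R1 & & Every codeword of $(U_g)_{g\in F^\pm}$ is a codeword of the real half-spaces $\{g>0\}$.\\
\hline
R2 & every chart $\alpha$ & $(H[\alpha];H_1[\alpha],H_2[\alpha])$ and $(A[\alpha];A_\gamma[\alpha])$ are blocks in $\alpha$.\\
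\hline
R3 & every symbol $V$, and $(\alpha,\beta,h)$ equal to $(\pi,\mu_k,t)$ or $(\mu_k,\rho_k,h_k)$ & $V[\alpha]$ and $V[\beta]$ agree outside $U_h\cup U_{-h}$.\\
\hline
R4 & & $G_1[\rho_1]\cup G_2[\rho_1]=G_2[\rho_0]\cup\bigcup_{\gamma\text{ a corner}}K_\gamma[\rho_0]$\\
\hline
R5 & every nonblank color $c$ & $\bigcup_{\east\gamma=c}K_\gamma[\rho_1]=\bigcup_{\west\gamma=c}K_\gamma[\rho_0]$\\
\hline
R6 & every nonblank color $c$ & $\bigcup_{\north\gamma=c}K_\gamma[\rho_L]=\bigcup_{\south\gamma=c}K_\gamma[\rho_0]$\\
\hline
\end{tabular}
\caption{The relations that define $\curC_{\Gamma,L}$.}
\label{tab:relations}
\end{table}

\begin{proposition}\label{prop:convex}
The code $\curC_{\Gamma,L}$ contains $\code(\curU_\infty,\R^4)$ and is convex in $\R^4$.
\end{proposition}
\begin{proof}
The family $\curU_\infty$ satisfies R1 by definition, R2 by Lemma~\ref{lem:cones}, and R3 by adjacency. All its sets $K_\gamma[\alpha]$ are empty, so R5 and R6 hold. By \eqref{eq:shift}, both sides of R4 equal $\rho_0^{-1}(D_{\{2,3,\dots\}})$. This proves the containment, and Lemma~\ref{lem:caps} gives convexity.
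\end{proof}

In $\curU_\infty$, the relation R4 holds because there are infinitely many caps. In an oriented matroid, it can hold only with the help of a corner tile.

\begin{theorem}\label{thm:sound}
Let $\Gamma$ be normal, and let $\curC$ be a code with $\code(\curU_\infty,\R^4)\subseteq\curC\subseteq\curC_{\Gamma,L}$. If $\curC$ lies below an oriented matroid, then $\Gamma$ has a box.
\end{theorem}
\begin{proof}
The complex $\Delta(\curC)$ is the nerve of $\curU_\infty$. By R1, R2, and the assumed containments, $\curC$ is framed by $F$. Theorem~\ref{thm:rigidity} gives a family of convex sets in an oriented matroid $\curN$ of rank $4$ that has this nerve and satisfies R1--R6. We work with this family.

By R2, R3, and Proposition~\ref{prop:words}(iii), the block $(H[\alpha];H_1[\alpha],H_2[\alpha])$ has the same word in every chart. So does the block $(A[\alpha];A_\gamma[\alpha])$. In particular, the number $n_i$ of doors of $G_i[\alpha]$ does not depend on $\alpha$.

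Let $v\in F$ be the constant coefficient of $\rho_1$, which is also the value of $\rho_0$ at $s=1$. In $\curU_\infty$, the set $H_1[\rho_0]$ misses $U_{-v}$. The set $H[\rho_0]$ meets $U_{-v}$, because $(s-1)^2-\frac14\in B$. These are properties of the nerve, so they hold in $\curN$ too. Hence $G_1[\rho_0]\neq\varnothing$ and $n_1\ge1$.

Suppose that $K_\gamma[\rho_0]$ were empty for every corner $\gamma$. Counting the doors of both sides of R4 with Proposition~\ref{prop:words}(i) would give $n_1+n_2=n_2$. This is impossible, since $\curN$ is finite. Thus the ordered set $W$ of doors of $(A[\rho_0];A_\gamma[\rho_0])$ contains a door labeled by a corner.

For $k\in\{1,L\}$, let $W_k$ be the ordered set of doors of $(A[\rho_k];A_\gamma[\rho_k])$. Equality of words gives a bijection $\tau_k:W\to W_k$ that preserves order and labels. The polynomials $q(s)$ and $q(s+k)$ have the same quadratic coefficient, and they have the same linear coefficient when the quadratic one vanishes. By Theorem~\ref{thm:rigidity}(iii), it follows that $J[\rho_k]=J[\rho_0]$. So $W$ and $W_k$ are ordered by the same relation on signed elements.

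By R5 and Proposition~\ref{prop:words}(i), the doors in $W_1$ whose label has a nonblank east color $c$ are exactly the doors in $W$ whose label has west color $c$. Therefore $\tau_1$ restricts to an order-preserving bijection $r$ from the doors in $W$ with nonblank east edge to those with nonblank west edge, and $\east x=\west r(x)$. In the same way, R6 and $\tau_L$ give an order-preserving bijection $u$ from the doors in $W$ with nonblank north edge to those with nonblank south edge, and $\north x=\south u(x)$. Lemma~\ref{lem:box} (Appendix~\ref{app:tiles}) now shows that $\Gamma$ has a box.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Take $\Gamma=\varnothing$ and $L=1$. The code of $\curU_\infty$ is convex in $\R^4$, and it lies below no oriented matroid by Theorem~\ref{thm:sound}. Up to sign and repetition, $F$ consists of the ten forms
\[
p_0,\quad p_1,\quad p_2,\quad p_0+t,\quad p_1+2t,\quad 2p_2-p_1,\quad p_0-p_1+p_2,\quad t,\quad t+p_1,\quad t+p_1-p_2 .
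\]
So there are at most $20+4\binom{10}{2}=200$ distinct half-spaces. Each of the five charts contributes at most three further distinct cones. Deleting repeated sets does not change the isomorphism class of the code, and it leaves at most $215$ neurons.
\end{proof}

\section{Undecidability of Climbing $\pcode$}\label{sec:undecidable}

We now prove a converse to Theorem~\ref{thm:sound}. A box allows us to stop the infinite sequence of caps.

\begin{theorem}\label{thm:complete}
If $\Gamma$ has a box of width $L$, then $\curC_{\Gamma,L}$ is polytope convex in $\R^4$.
\end{theorem}
\begin{proof}
Let the box have $R$ rows, and let $m\ge1$. Number its positions $m+1,\dots,m+LR$, going from west to east in each row and starting with the southernmost row. Let $I_\gamma$ be the set of positions occupied by $\gamma$. Define a family $\curU_m$ in the same way as $\curU_\infty$, but using the cones
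\[
H=B_m,\quad H_1=B_m\setminus D_1,\quad H_2=B_m\setminus D_{\{2,3,\dots\}},\quad A=B_{m+LR},\quad A_\gamma=A\setminus D_{I_\gamma}.
\]
They are polyhedral by Lemma~\ref{lem:cones}, and R1--R3 hold as before. The only position occupied by a corner is $m+1$. By \eqref{eq:shift}, both sides of R4 therefore equal $\rho_0^{-1}(D_{\{2,\dots,m+1\}})$. For a nonblank color $c$, adding $1$ maps the positions with east color $c$ onto those with west color $c$. Adding $L$ maps the positions with north color $c$ onto those with south color $c$. So \eqref{eq:shift} gives R5 and R6 as well.

It remains to compare nerves. Every cone of $\curU_m$ is contained in the corresponding cone of $\curU_\infty$. Conversely, every point of a cone of $\curU_\infty$ lies in the corresponding cone of $\curU_m$ for all large $m$, because $A_\gamma\supseteq B_m$ and the $B_m$ increase to $B$. Choose one witness point for each of the finitely many faces of the nerve of $\curU_\infty$. For large $m$, these points show that the two nerves are equal.

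For such an $m$, the code $\curC_{\Gamma,L}$ contains $\code(\curU_m,\R^4)$ and is contained in the nerve of $\curU_m$. Lemma~\ref{lem:caps} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For all $L\ge2$, the seven charts and the list $F$ can be indexed in the same way. For each such $L$, record which pairs in $F$ are independent, the code of the half-spaces of $F^\pm$, and the nerve of $\curU_\infty$ for $\Gamma=\varnothing$. There are finitely many possible records, so one record occurs for all $L$ in some infinite set $\Lambda$. Fix this record once and for all.

For an arbitrary $\Gamma$, the family $\curU_\infty$ is obtained from the one for $\Gamma=\varnothing$ by repeating the sets $A[\alpha]$. The record and $\Gamma$ thus determine both its nerve and the relations in Table~\ref{tab:relations}. Hence $\curC_{\Gamma,L}$ is the same code $\curC_\Gamma$ for all $L\in\Lambda$. An algorithm that contains the record as a finite table computes $\curC_\Gamma$ from $\Gamma$.

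Given an instance $I$, use Lemma~\ref{lem:normal} (Appendix~\ref{app:tiles}) to compute a normal tile set $\Gamma$ that has a box if and only if $I$ has a solution. Output $\curC_\Gamma$, which is convex in $\R^4$ by Proposition~\ref{prop:convex}. If $I$ has a solution, then by (N2) there is a box whose width belongs to $\Lambda$. Theorem~\ref{thm:complete} and Proposition~\ref{prop:realize}(ii) then give (i). Part (ii) follows from Theorem~\ref{thm:sound}.
\end{proof}

We finish with the consequences for the program of \cite{klr20,jt25}.

\begin{corollary}\label{cor:main}
The following statements hold.
\begin{itemize}
\item[(i)] No algorithm decides whether a code lies below an oriented matroid, even if the code is promised to be convex in $\R^4$. The same is true for every class of oriented matroids that includes the representable ones of rank $5$.
\item[(ii)] For codes on $n$ neurons that are polytope convex in $\R^4$, the least size of an oriented matroid above the code is not bounded by a computable function of $n$. In particular, $M(n)$ has no computable upper bound.
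\item[(iii)] For the same codes, the least number of covering steps needed to reach the code of an oriented matroid is not bounded by a computable function of $n$.
\item[(iv)] No algorithm enumerates the minimal elements of $\pcode$ that lie below no oriented matroid.
\end{itemize}
\end{corollary}
\begin{proof}
Part (i) follows from Theorem~\ref{thm:main} and the undecidability of Post's problem \cite{post46}. There are finitely many oriented matroids of each size, and the relation $\le$ can be checked by trying all maps. A bound as in (ii) would therefore decide Post's problem.

For (iii), a code on $n$ neurons has at most $2^n+1$ trunks, and each upward covering step adds exactly one trunk \cite[Appendix A]{jt25}. Elements of $\curM$ with distinct half-spaces give distinct trunks of $\mathsf L^+\curM$, and deleting repeated elements preserves the isomorphism class of this code. So a climb of $k$ steps yields an oriented matroid with at most $2^n+1+k$ elements, and (ii) applies.

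For (iv), a code has finitely many minors up to isomorphism. If it lies below no oriented matroid, it therefore lies above a minimal code with this property. Given an enumeration, we could search in parallel for such a minimal code below the input and for an oriented matroid above it. This would contradict (i).
\end{proof}

\appendix

\section{Rigidity of framed codes}\label{app:rigidity}

This appendix proves Theorem~\ref{thm:rigidity}. We begin with two lemmas about a convex set $\Omega$ in a simple oriented matroid $\curM$. The first is a form of the homotopy theorem of Cordovil and Moreira \cite{cm93}, and we include a short proof.

\begin{lemma}\label{lem:potential}
Let $\omega$ assign an integer to each ordered pair of adjacent topes of $\Omega$, with $\omega(T,T')=-\omega(T',T)$. Suppose that $\omega$ sums to zero around the polygon of every covector of codimension $2$ in $\Omega$. Then it sums to zero around every closed gallery in $\Omega$.
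\end{lemma}
\begin{proof}
We show by induction on the number of topes that $\omega(T,T')=\theta(T')-\theta(T)$ for some function $\theta$. This is trivial if there is at most one tope. Otherwise, choose an element $e$ that takes both signs on $\Omega$. By induction, there are such functions $\theta^+$ on $\Omega\cap e^+$ and $\theta^-$ on $\Omega\cap(-e)^+$. For a wall $Y\in\Omega$ with $Y_e=0$, let $T^+$ and $T^-$ be the topes above it on the two sides of $e$, and put
\[
\delta(Y)=\theta^+(T^+)-\theta^-(T^-)-\omega(T^-,T^+).
\]
These walls are the topes of a convex set in $\curM/e$. By (O2), applied to the simplification of $\curM/e$, any two are joined by a sequence in which consecutive walls lie above a common covector $X\in\Omega$ of codimension $2$. The polygon of $X$ crosses $e$ exactly at these two walls, so the hypothesis shows that $\delta$ agrees on them. Thus $\delta$ is constant, and we can subtract this constant from $\theta^+$.
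\end{proof}

\begin{lemma}\label{lem:orthants}
If all sign patterns in $\{+,-\}^k$ occur on signed elements $e_1,\dots,e_k$ among the covectors of $\Omega$, then these elements are independent. Moreover, $\Omega$ contains a covector whose zero set is the flat that they span.
\end{lemma}
\begin{proof}
Elimination between two covectors of $\Omega$ gives a covector of $\Omega$. By induction on the number of zeros, every pattern in $\{+,0,-\}^k$ therefore occurs in $\Omega$. In particular, no $e_i$ lies in the flat spanned by the others. Take $X\in\Omega$ that vanishes on all $e_i$, and compose it with a covector whose zero set is the flat that they span.
\end{proof}

For the next two lemmas, let $F$ be a frame in $\R^d$ with $d\ge3$. Let $U_g=U(S_g)$, for $g\in F^\pm$, be convex sets in $\curM$ whose code is contained in the code of the real half-spaces $\{g>0\}$.

\begin{lemma}\label{lem:octagon}
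Let $f,f'\in F$ be independent. Call a covector \textbf{central} for $(f,f')$ if it has codimension $2$ and lies in the closures of all eight sets $U_{\pm f}$, $U_{\pm f'}$, $U_{\pm f\pm f'}$. If a convex set $\Omega$ meets all four sets $U_{\pm f}\cap U_{\pm f'}$, then it contains a central covector. In that case, all central covectors in $\curM$ have the same zero set.
\end{lemma}
\begin{proof}
The forms $f,f',f+f',f-f'$ cut the plane with coordinates $(f,f')$ into eight open sectors, eight rays, and the origin. Each covector $X$ has the same codeword on our eight neurons as a unique one of these faces, which we call $\varphi(X)$. If $X\le X'$, then $\varphi(X)$ is a face of $\varphi(X')$. The sectors and rays form a cycle of length $16$. A gallery on which $\varphi$ avoids the origin thus maps to a walk on this cycle, possibly with pauses.

Number the sectors by $j\in\mathbb Z/8$. Write $U_j$ for the convex set whose half-plane contains the sectors $j,\dots,j+3$. The preimage of sector $j$ is the convex set $V_j=U_{j-3}\cap U_j$.

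Choose a tope of $\Omega$ over each quadrant, and join consecutive ones by shortest galleries. Each of these galleries stays in $\Omega$ and over one open half-plane. The resulting closed walk therefore winds once around the cycle, so $\Omega$ meets every $V_j$.

\emph{A shortest closed gallery.} Choose topes $T_j\in\Omega\cap V_j$ that minimize $\sum_j\ell(T_j,T_{j+1})$. A shortest gallery from $T_j$ to $T_{j+3}$ stays in $\Omega\cap U_j$, so it visits a tope of $V_{j+1}$ and later a tope of $V_{j+2}$. We could use these in place of $T_{j+1}$ and $T_{j+2}$. Minimality and the triangle inequality give
\[
\ell(T_j,T_{j+1})+\ell(T_{j+1},T_{j+2})+\ell(T_{j+2},T_{j+3})=\ell(T_j,T_{j+3}).
\]
So no element changes sign twice along four consecutive $T_j$. Hence a signed element that is not constant on $T_0,\dots,T_7$ is negative on at least three of them, and positive on at most five.

\emph{Topes and walls avoid the origin.} Let $\Omega'\subseteq\Omega$ be the intersection of all half-spaces that contain every $T_j$. Let $Y\in\Omega'$ be a wall below a tope $T$ with $\varphi(T)\ne0$. Let $e$ be the signed element with $Y_e=0$ and $T_e=+$. Since $Y\in\Omega'$, this element is not constant on the $T_j$.

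Every ray or sector lies in three consecutive open half-planes, so $T\in U_i\cap U_{i+1}\cap U_{i+2}$ for some $i$. If $\varphi(Y)=0$, then $Y$ lies in none of these three sets. As $Y$ and $T$ differ only at $e$, the element $e$ is then among the defining elements of each of them. It is therefore positive on the six topes $T_i,\dots,T_{i+5}$, a contradiction. So $\varphi(Y)\neq0$, and the same holds for the other tope above $Y$. By (O2), $\varphi$ avoids the origin on all topes and walls of $\Omega'$.

\emph{A central covector.} For adjacent topes $T,T'$ of $\Omega'$ with common wall $Y$, let $\omega(T,T')$ be the signed number of steps in the walk $\varphi(T),\varphi(Y),\varphi(T')$. Shortest galleries from $T_j$ to $T_{j+1}$ stay in $\Omega'\cap U_j$, and together they form a closed gallery on which $\omega$ sums to $16$. By Lemma~\ref{lem:potential}, $\omega$ has nonzero sum around the polygon of some $X\in\Omega'$. This polygon visits every $V_j$, so $X$ is central.

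Finally, let $X$ and $X'$ be central. Then $X\circ X'$ lies in all eight closures, so $X\circ X'\circ T_j\in V_j$ for every $j$. Thus $X\circ X'$ lies below at least eight topes and has codimension at least $2$. Its zero set is the intersection of the rank $2$ flats $z(X)$ and $z(X')$, so these flats are equal.
\end{proof}

Two central covectors locate a common boundary of $U_f$ and $U_{-f}$. For a basis $f_1,\dots,f_d$ chosen from $F$, we call the $2^d$ sets $\bigcap_iU_{\varepsilon_if_i}$, $\varepsilon\in\{+,-\}^d$, its \emph{orthants}.

\begin{lemma}\label{lem:wall}
Suppose that a convex set $\Omega$ meets all orthants of a basis $f_1,\dots,f_d$ from $F$. Then there is a signed element $e$ with $e\in S_{f_1}$ and $-e\in S_{-f_1}$ such that $\Omega\cap W$ meets all orthants, where
\[
W=U\bigl((S_{f_1}\cup S_{-f_1})\setminus\{e,-e\}\bigr).
\]
\end{lemma}
\begin{proof}
Fix signs $\varepsilon_2,\dots,\varepsilon_d$. Lemma~\ref{lem:octagon} gives covectors
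\[
X\in\Omega\cap\bigcap_{i\ne1,2}U_{\varepsilon_if_i}\qquad\text{and}\qquad X'\in\Omega\cap\bigcap_{i\ne1,3}U_{\varepsilon_if_i}
\]
that are central for $(f_1,f_2)$ and $(f_1,f_3)$, respectively. Put $Y=X\circ X'$. Then $Y$ lies in $\Omega$ and in $U_{\varepsilon_if_i}$ for $i\ge3$, because $Y\ge X$. It also lies in $U_{\varepsilon_2f_2}$, because $X$ lies in the closure of this set and $X'$ lies in the set.

We have $Y\ne X$, since $X$ lies in the closure of $U_{-\varepsilon_2f_2}$. Also, $Y$ is not a tope, since it lies in the closures of the disjoint sets $U_{f_1}$ and $U_{-f_1}$. So $z(Y)=z(X)\cap z(X')$ is a nonempty flat properly contained in a flat of rank $2$. It consists of a single element. By Lemma~\ref{lem:octagon}, this element does not depend on the chosen signs.

One of the two topes above $Y$ lies in $U_{f_1}$, and the other lies in $U_{-f_1}$. Let $e$ be the element of $z(Y)$, signed to be positive on the first tope. The two topes differ only there, so $e\in S_{f_1}$ and $-e\in S_{-f_1}$. In particular, the sign of $e$ is also independent of the choices.

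The wall $Y$ is nonnegative on $S_{f_1}\cup S_{-f_1}$ and vanishes only at $\pm e$, so $Y\in W$. Its two topes therefore lie in $\Omega\cap W$, and they lie in the orthants with signs $(\pm,\varepsilon_2,\dots,\varepsilon_d)$.
\end{proof}

We apply this lemma twice, first to reduce the rank and then to remove all unwanted defining elements.

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
By Proposition~\ref{prop:realize}(i), $\curC$ is the code of convex sets $U_i=U(S_i)$ in a simple oriented matroid $\curM$. Fix a basis $f_1,\dots,f_d$ from $F$. Its orthants are nonempty by (F1).

Start with $\Omega=\curL$, and apply Lemma~\ref{lem:wall} with each $f_j$ in turn as the first basis element, each time replacing $\Omega$ by $\Omega\cap W$. We obtain signed elements $e_1,\dots,e_d$ and a convex set $\Omega$ that meets all orthants and satisfies
\[
\Omega\cap U_{\pm f_j}=\Omega\cap(\pm e_j)^+\qquad(1\le j\le d).
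\]
By Lemma~\ref{lem:orthants}, the $e_j$ span a flat $Z$ of rank $d$, and $Z=z(X_0)$ for some $X_0\in\Omega$.

We claim that $X_0$ lies in every closure $\overline{U_i}$. If $T\in\Omega$ lies in an orthant, then $X_0\circ T$ lies in the same orthant. So $X_0$ lies in the closure of every orthant. By (F1), each $U_g$ with $g\in F^\pm$ contains an orthant, and hence $X_0\in\overline{U_g}$. It follows that $X_0$ lies in the closure of every nonempty intersection of sets $U_g$. Condition (F2) now gives the claim.

Let $\curN=\curM|Z$, and identify its covectors with the covectors $X\ge X_0$. By the claim, $X_0$ is positive on $S_i\setminus\pm Z$. So $U_i$ restricts to the convex set of $\curN$ defined by $S_i\cap\pm Z$. The code of these restrictions is contained in $\curC$. Their nerve is still $\Delta(\curC)$, because $X\mapsto X_0\circ X$ maps each $U_i$ into itself. This proves (i). From now on, $U_i$ and $S_i$ refer to $\curN$.

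Given $f\in F$, choose a new basis $f=f_1,\dots,f_d$ from $F$. Its orthants in $\curN$ are nonempty by (i). Apply Lemma~\ref{lem:wall} in $\curN$ to each $f_j$, with $\Omega$ equal to the set of all covectors. We obtain signed elements $e_j$ with $U_{\pm f_j}\subseteq(\pm e_j)^+$, and the set
\[
W=U\bigl((S_f\cup S_{-f})\setminus\{e_1,-e_1\}\bigr)
\]
meets all orthants. By Lemma~\ref{lem:orthants}, $W$ contains a covector whose zero set has rank $d$. As $\curN$ has rank $d$, this is the zero covector. No half-space contains it, so $S_f\cup S_{-f}\subseteq\{e_1,-e_1\}$. Since $U_f$ and $U_{-f}$ are nonempty, $S_f=\{e_1\}$ and $S_{-f}=\{-e_1\}$. This proves (ii), with $e_f=e_1$.

The first part of (iii) follows from (i), (ii), and (F1). For independent forms, (i) and (ii) show that all patterns of nonzero signs occur on the corresponding elements. Lemma~\ref{lem:orthants} then gives the second part.
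\end{proof}

\section{Doors and words}\label{app:words}

This appendix proves Proposition~\ref{prop:words}. Call a signed element $e$ a \emph{facet} of a nonempty convex set $U$ if there are adjacent topes $T\in U$ and $T'\notin U$ with $T_e=+$ and $T'_e=-$.

\begin{lemma}\label{lem:facets}
Let $U\subseteq A$ be nonempty convex sets in a simple oriented matroid.
\begin{itemize}
\item[(i)] The facets of $U$ form the unique inclusion-minimal set $S$ with $U=U(S)$.
\item[(ii)] The doors of $A\setminus U$ are the facets $e$ of $U$ with $A\not\subseteq e^+$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $U=U(S)$. Every facet belongs to $S$, since its two topes differ nowhere else. Suppose that a covector $X\notin U$ is positive on all facets, and take a tope $T\in U$. Then $X\circ(-T)$ is a tope that is positive on all facets and negative on some element of $S$. A shortest gallery from $T$ to this tope leaves $U$ without crossing a facet, which is impossible. This proves (i).

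For (ii), let a wall $Y\in A\setminus U$ witness the door $e$. The tope above $Y$ that is positive at $e$ lies in $A$ but not in $A\setminus U$, so it lies in $U$. Since $Y\notin U$, we have $e\in S$. Thus $e$ is a facet, and $Y$ shows that $A\not\subseteq e^+$.

Conversely, let $e$ be a facet with $A\not\subseteq e^+$, and let $Y$ be the wall between its topes $T\in U$ and $T'\notin U$. Then $Y\notin U$. If $Y$ were not in $A$, then $e$ would be a defining element of $A$, because $T\in A$. So $Y\in A\setminus U$, and $e$ is a door.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:words}]
(i) If $A\setminus A_\gamma$ has no door, then by Lemma~\ref{lem:facets} the set $A$ lies in all facet half-spaces of $A_\gamma$, so $A=A_\gamma$. Now let $Y\in A\setminus A_\gamma$ be a wall with $Y_e=0$. For every $\gamma'\ne\gamma$, it lies in $A_{\gamma'}$, and so do both topes above it. Hence $Y$ witnesses a door of $A\setminus A_\gamma$ exactly when it witnesses the same door of any union of differences that includes $A\setminus A_\gamma$. Moreover, $Y$ shows that $e$ is not a facet of $A_{\gamma'}$. The sets of doors are therefore disjoint.

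(ii) Let $E_\alpha$ be the rank $3$ flat spanned by $\alpha_0,\alpha_1,\alpha_2$. We first note that
\begin{equation}\label{eq:flat}
Q[\alpha]\subseteq e^+\quad\text{implies}\quad e\in\pm E_\alpha .
\end{equation}
Indeed, if $e\notin\pm E_\alpha$, there is a covector $X$ with zero set $E_\alpha$ and $X_e=-$. For any $T$ in the nonempty set $Q[\alpha]$, the covector $X\circ T$ lies in $Q[\alpha]$ and is negative at $e$. Thus all defining elements of the sets of the block, and in particular all doors, lie in $\pm E_\alpha$.

By (O3), the rank $2$ oriented matroid $(\curN|E_\alpha)/\alpha_2$ is represented by linear forms on a plane. We may take $\alpha_0$ and $\alpha_1$ as coordinates. A door $e$ vanishes on a wall in $A\subseteq\alpha_2^+$, so $e\ne\pm\alpha_2$, and $e$ is represented by a nonzero form $a\alpha_0+b\alpha_1$. Since $e$ is nonnegative on the closure of $Q[\alpha]$, we have $a,b\ge0$. The planar regions
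\[
\{\alpha_1>0,\ a\alpha_0+b\alpha_1>0\}
\]
with such coefficients are totally ordered by inclusion. Two of them coincide only if their forms are positive multiples of each other. So any two doors are comparable, and doors with $e\preceq_\alpha e'\preceq_\alpha e$ have equal signs on all covectors that vanish at $\alpha_2$.

Suppose that this happens for distinct doors $e$ and $e'$. Both are positive on $Q[\alpha]$, so $e'\ne-e$. As seen in (i), the positive tope above a witnessing wall lies in every $A_\gamma$, so it is positive on every door. Witnessing walls $Y$ for $e$ and $Y'$ for $e'$ therefore have signs $(0,+,+)$ and $(+,0,+)$ on $(e,e',\alpha_2)$. Eliminating $\alpha_2$ between $Y$ and $-Y'$ gives the signs $(-,+,0)$, a contradiction.

(iii) Let $\curL_h=\{X\mid X_h=0\}$. The forms $\alpha_0,\alpha_1,\alpha_2,h$ are independent, because $\alpha$ is injective on $\{h=0\}$. By Theorem~\ref{thm:rigidity}(iii), a covector $X^0$ with zero set $E_\alpha$ is nonzero at $h$. For any covector $X$, eliminate $h$ between $X^0\circ X$ and $(-X^0)\circ X$. The result lies in $\curL_h$ and agrees with $X$ on $E_\alpha$. Consequently, if membership in two sets $\mathcal S$ and $\mathcal S'$ of covectors depends only on the signs on $E_\alpha$, then
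\begin{equation}\label{eq:trace}
\mathcal S\subseteq\mathcal S'\quad\Longleftrightarrow\quad\mathcal S\cap\curL_h\subseteq\mathcal S'\cap\curL_h .
\end{equation}
By \eqref{eq:flat}, this applies to the sets of the block, their facet half-spaces, the set $J[\alpha]$, and all intersections of these. The same holds for $\beta$.

As $e$ ranges over the facets of $A_\gamma$, the sets $e^+\cap\curL_h$ are half-spaces of $\curN/h$ with intersection $A_\gamma\cap\curL_h$. By \eqref{eq:trace}, this intersection is nonempty, and the half-spaces are distinct and irredundant. Lemma~\ref{lem:facets}(i), applied in the simplification of $\curN/h$, shows that they are exactly the facet half-spaces of $A_\gamma\cap\curL_h$. Since this set equals $A'_\gamma\cap\curL_h$, there is a bijection $e\mapsto e'$ from the facets of $A_\gamma$ to those of $A'_\gamma$ such that
\[
e^+\cap\curL_h=e'^+\cap\curL_h .
\]
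By \eqref{eq:trace}, we have $A\subseteq e^+$ if and only if $A'\subseteq e'^+$. By Lemma~\ref{lem:facets}(ii), these bijections therefore combine into a label-preserving bijection between the doors of the two blocks. Finally, $\alpha$ and $\beta$ agree on $\{h=0\}$, so Theorem~\ref{thm:rigidity}(iii) gives $J[\alpha]\cap\curL_h=J[\beta]\cap\curL_h$. Another use of \eqref{eq:trace} shows that the bijection carries $\preceq_\alpha$ to $\preceq_\beta$.
\end{proof}

\section{Wang tiles}\label{app:tiles}

The first lemma puts a known undecidable problem into the form of Definition~\ref{def:tiles}.

\begin{lemma}\label{lem:normal}
From an instance $I$ of Post's correspondence problem, one can compute a normal tile set that has a box if and only if $I$ has a solution.
\end{lemma}
\begin{proof}
Yang \cite[Lemma 3.2]{yang14} computes from $I$ a finite set of edge-colored polyominoes that tiles some rectangle with an all-white boundary if and only if $I$ has a solution. Cut the polyominoes into unit squares, giving each cut edge its own new color. Introduce blank as a new color, and add all copies of the tiles in which some white edges are made blank. The resulting set $\Gamma_0$ has a box if and only if $I$ has a solution.

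To obtain (N2), introduce another color $*$. For each tile with a blank east edge, add a copy with east color $*$. Also add all \emph{fillers}, whose west color is $*$ and whose other three colors are each $*$ or blank. A box for $\Gamma_0$ can now be widened arbitrarily by columns of fillers. Conversely, consider a box for the enlarged set. A filler can be vertically adjacent only to a filler, so each column consists entirely of fillers or contains none. The first column contains none. The columns before the first filler column, or all columns if there is no filler, form a box for $\Gamma_0$ once their eastern boundary is made blank. So existence of a box is unchanged, and (N2) holds.

To obtain (N1), append to each nonblank east or west color two bits that record whether the north and south edges of its tile are blank. Append the corresponding bits about the east and west edges to each nonblank north or south color. Touching edges in a box receive the same bits, so the boxes are unchanged.
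\end{proof}

The second lemma recovers a two-dimensional array from a linear order.

\begin{lemma}\label{lem:box}
Let $\Gamma$ satisfy \textup{(N1)}, and let $W$ be a finite totally ordered set labeled by tiles of $\Gamma$. Suppose that there are order-preserving bijections
\begin{align*}
r&:\{x\in W\mid\east x\text{ is not blank}\}\to\{x\in W\mid\west x\text{ is not blank}\},\\
u&:\{x\in W\mid\north x\text{ is not blank}\}\to\{x\in W\mid\south x\text{ is not blank}\}
\end{align*}
with $\east x=\west r(x)$ and $\north x=\south u(x)$. If some element of $W$ is labeled by a corner, then $\Gamma$ has a box.
\end{lemma}
\begin{proof}
By (N1), $r$ preserves which of the north and south edges are blank, and $u$ does the same for the east and west edges. Hence both $ru$ and $ur$ are order-preserving bijections from the elements with nonblank east and north edges to those with nonblank west and south edges. There is at most one order-preserving bijection between two finite totally ordered sets, so $ru=ur$.

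Let $x$ be labeled by a corner. It is not in the image of the injective map $r$, so the sequence $x,r(x),r^2(x),\dots$ has no repetitions. It ends at an element $r^a(x)$ with a blank east edge. Likewise, the sequence $x,u(x),\dots$ ends at an element $u^b(x)$ with a blank north edge.

We claim that for $0\le j\le b$, the row $u^j(x),u^jr(x),\dots,u^jr^a(x)$ is defined, that $r$ maps each entry to the next, and that the west and east ends of the row are blank. This holds for $j=0$. If it holds for some $j<b$, then the first entry has a nonblank north edge, and hence so does every entry. We can therefore apply $u$ to the whole row. The identity $ru=ur$ and (N1) give the claim for $j+1$.

By (N1), all south edges in row $0$ and all north edges in row $b$ are blank. All interior edges match and are nonblank, by the properties of $r$ and $u$. The labels of this array form a box.
\end{proof}

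\end{document}
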